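\documentclass[sigconf,nonacm]{acmart}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\tally}{\textsc{Tally}}
\newcommand{\randeigen}{\textsc{RandEigen}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\med}{med}

\begin{document}

\title{A Short Proof of Byzantine Robust Aggregation in Quasi-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A server that averages gradients must cope with the possibility that an $\epsilon$ fraction of them were chosen by an attacker. Lee, Kolluri, Saxena and Chang (CCS 2025) state that this can be done in quasi-linear time, without knowing the clean variance $\sigma^2$, with expected bias at most $\sqrt{20}\,(2/\epsilon+2)\,\sigma$ for $\epsilon\le 1/12$.

We give a short, self-contained proof of this guarantee, with the bias improved to $19\sqrt{\epsilon}\,\sigma$. It uses a different filter, and it has to: we show that three corrupted vectors can make the bias of their procedures arbitrarily large. Our filter keeps a running score for each vector and deletes the vector when its score passes a cap. Round $t$ takes its scores from the $t$-th power of the current covariance matrix. With this schedule, the convergence analysis of earlier quasi-linear filters reduces to a telescoping product and the AM--GM inequality.
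\end{abstract}

\maketitle

\section{Introduction}

Training a machine learning model involves averaging many gradient vectors. An attacker who poisons some of the data, or controls some of the workers, can move that average anywhere. A \emph{Byzantine robust aggregator} replaces the average by an estimate that provably stays near the mean of the clean vectors. The distance between the two is the \emph{bias}.

Gradients have very many coordinates, so three properties are wanted together. The bias should be a dimension-independent multiple of $\sigma$, the largest standard deviation of the clean vectors in any direction. The time to aggregate $n$ vectors in $\mathbb{R}^d$ should be $\tilde O(nd)$. Finally, the aggregator should not need to be told $\sigma$. The main result stated by Lee, Kolluri, Saxena and Chang~\cite{LKSC} is that all three can be achieved. Their Theorems 5.2 and 5.7 claim expected bias at most
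\begin{equation}\label{eq:beta}
\sqrt{20}\,(2/\epsilon+2)\,\sigma \qquad\text{for } \epsilon\le 1/12,
\end{equation}
by means of an aggregator named \randeigen.

\begin{table}[t]
\caption{Bias, in units of $\sigma$, and running time for $\epsilon\le 1/12$. The last column says whether a bound on $\sigma$ is an input. ($^*$An additional argument removes this input~\cite[Appendix D]{DKPP22}.)}
\label{tab:prior}
\small
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Algorithm} & \textbf{Bias} & \textbf{Time} & \textbf{Needs $\sigma$}\\ \hline
Filtering~\cite{DKK17} & $O(\sqrt\epsilon)$ & $\mathrm{poly}(n,d)$ & yes\\
CAF~\cite{AGS} & $O(\sqrt\epsilon)$ & $\tilde O(\epsilon n^2d)$ & no\\
Fast filters~\cite{DHL,DKKLT,DKPP22} & $O(\sqrt\epsilon)$ & $\tilde O(nd)$ & yes$^*$\\
\randeigen~\cite{LKSC} & unbounded & $\tilde O(nd)$ & no\\
\tally{} (this paper) & $19\sqrt\epsilon$ & $\tilde O(nd)$ & no\\ \hline
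\end{tabular}
\end{table}

\paragraph{Fast Robust Aggregation.}
Table~\ref{tab:prior} lists the closest results. Dong, Hopkins and Li~\cite{DHL} obtained bias $O(\sqrt\epsilon)\,\sigma$ in time $\tilde O(nd)$ from a regret bound for matrix multiplicative weights. The simplest proofs we know are that of Diakonikolas, Kane, Kongsgaard, Li and Tian~\cite[Section 2.3]{DKKLT} and its refinement by Diakonikolas, Kane, Pensia and Pittas~\cite[Section 3]{DKPP22}. They show that the trace of a fixed high power of a weighted covariance matrix decays geometrically. These proofs are our starting point and our standard of comparison.

\paragraph{Our Contribution.}
We give an aggregator, \tally, whose only inputs are the vectors and $\epsilon$. It always runs in time $\tilde O(nd)$, and its expected bias is at most
\[
\frac{14\sqrt{\epsilon}}{1-3\epsilon}\,\sigma \qquad\text{for } \epsilon\le 1/4
\]
(Theorem~\ref{thm:main}). For $\epsilon\le1/12$ this is at most $19\sqrt\epsilon\,\sigma\le 6\sigma$, whereas \eqref{eq:beta} is at least $116\sigma$.

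The point of the paper is the proof, which is given in full in Section~\ref{sec:proofs} and quotes no result from robust statistics. Earlier proofs arrange that every round makes progress and that more corrupted than clean weight is removed. Ours needs neither property. We let the exponent grow by one in each round, so that the estimates for the individual rounds multiply, and then only the \emph{sum} of the scores over all rounds has to be bounded. A cap on each vector's total score bounds that sum directly.

\paragraph{Caveat.}
We do not prove \eqref{eq:beta} for the particular procedures in~\cite{LKSC}, because it is false for them (Proposition~\ref{prop:counter}). We prove the same guarantee, under weaker hypotheses, with the procedure replaced. The existence of an aggregator with this asymptotic performance already follows from the literature in Table~\ref{tab:prior}. We report no experiments, and our worst-case examples do not contradict the measurements in~\cite{LKSC}.

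\section{Motivation \& Problem Definition}\label{sec:problem}

\subsection{Threat Model}
The attacker sees the clean vectors, knows the aggregator, and replaces up to $\epsilon n$ vectors by arbitrary ones. Its computing power is unlimited. The defender then runs the aggregator with fresh randomness, and all expectations refer to this randomness. We count exact operations on real numbers, including drawing a standard Gaussian.

\subsection{Byzantine Robust Aggregation}
All sets of vectors are multisets. For a set $A$ with mean $\mu_A$, define its \emph{scatter matrix} and its covariance matrix by
\[
M_A=\sum_{x\in A}(x-\mu_A)(x-\mu_A)^\top,\qquad \Sigma_A=M_A/|A|,
\]
with $M_\emptyset=0$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm.

The input is $X=\{x_1,\dots,x_n\}\subset\mathbb{R}^d$ with $n\ge2$. An index set $I\subseteq[n]$ also stands for $\{x_i:i\in I\}$. The clean set is $S$, and $\sigma^2=\|\Sigma_S\|$. The bias of an output $\hat\mu$ is $\|\hat\mu-\mu_S\|$.

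\paragraph{Assumptions.}
We assume only that $0<\epsilon\le1/4$ and
\begin{equation}\label{eq:model}
|S|\le n,\qquad |S\cap X|\ge(1-\epsilon)n .
\end{equation}
This covers both conventions in~\cite{LKSC}: $S$ may be the sample before corruption, as in their Theorem 5.2, or the uncorrupted part of $X$, as in their Section 2.2. We do not use their stability assumption.

\section{Background: Iterative Filtering}

\subsection{Baseline: Filtering Along One Eigenvector}
A small group of vectors can shift the mean a long way only by creating a direction of large variance. It therefore suffices to find a subset of $X$ that contains most of the vectors and has small covariance. Filtering algorithms~\cite{DKK16,DKK17} look for such a subset by repeatedly deleting vectors that lie far out along the dominant eigenvector.

In Algorithm 4 of~\cite{LKSC}, an iteration computes the dominant eigenvector $v$ of the covariance of the remaining vectors, and their mean $\mu$. It stops if the dominant eigenvalue agrees with the previous one, or if at most $(1-5\epsilon)n$ vectors remain. Otherwise it deletes each $x_i$ independently with probability $p_i/\max_j p_j$, where $p_i=|\langle v,x_i-\mu\rangle|$. After at most $2\epsilon n$ iterations, the mean of the remaining vectors is returned. \randeigen{} (their Algorithm 3) applies the same rule to a Gaussian projection of the data, finding $v$ by power iteration.

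\subsection{Drawbacks of Prior Works}\label{sec:drawbacks}
Neither stopping test certifies that the covariance is small.

\begin{proposition}\label{prop:counter}
Let $n=36$, $\epsilon=1/12$ and $d\ge2$. There is a set $S$ satisfying the hypotheses of~\cite[Theorem 5.2]{LKSC} such that, for every $K$,
\begin{enumerate}
\item[(a)] some $\epsilon$-corruption of $S$ gives Algorithm 4 of~\cite{LKSC} bias greater than $K$ with probability one;
\item[(b)] some $\epsilon$-corruption of $S$ gives \randeigen{} expected bias greater than $K$.
\end{enumerate}
\end{proposition}

The examples are in Appendix~\ref{app:counter}. Nothing else depends on them.

The fast filters of~\cite{DKKLT,JLST,DKPP22} do have the guarantees claimed for them. They score vectors along many directions at once, using a random sketch of $M^{p}$, where $M$ is a weighted covariance matrix and $p=\Theta(\log d)$ is fixed. Even when $\sigma$ is known, their analyses combine the following parts.
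\begin{enumerate}
\item An inner loop lowers weights until the variance along the current directions is small.
\item An invariant shows that this loop takes more weight from corrupted vectors than from clean ones.
\item A comparison of traces of different powers shows that a potential drops by a constant factor in each round, as long as it is large.
\item A bound on the radius of the data controls the initial potential, and hence the number of rounds.
\end{enumerate}
Lemmas~\ref{lem:accept} and~\ref{lem:telescope} below replace all four parts, and they also deal with unknown $\sigma$.

\section{\tally: Our Proposed Robust Aggregator}

\subsection{Overview}
\tally{} is shown in Algorithm~\ref{alg:tally}. There, $\med$ is the coordinate-wise median, the zeroth power of any matrix is the identity, and $B_t=0$ if $R_t=0$. We call an iteration of the outer loop a \emph{pass}, and an iteration of the inner loop a \emph{round}. A pass is \emph{accepted} if it satisfies the test in Line~\ref{line:test}. The design has three ingredients.
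\begin{enumerate}
\item \textbf{A growing exponent.} Round $t$ samples its directions using the $t$-th power of the scatter matrix $M_t$ of the surviving vectors. The matching potential $\tr(M_t^{\,t})$ starts at $d$, however far away the corrupted vectors are.
\item \textbf{Capped tallies.} A vector survives while the sum $\rho_i$ of its scores is at most $a$. So each corrupted vector contributes at most $a$ to the survivors' scores over a whole pass.
\item \textbf{Median centering.} Scores are squared distances to the median of all $n$ projected vectors, deleted ones included. The clean vectors then have a small total score whatever happened in earlier rounds.
\end{enumerate}
The outer loop doubles a guess $\Gamma$ for the norm of the clean scatter matrix until a pass is accepted.

\begin{algorithm}[t]
\caption{\tally}\label{alg:tally}
\begin{algorithmic}[1]
\Require Vectors $x_1,\dots,x_n\in\mathbb{R}^d$, corruption bound $\epsilon$
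\State $q:=\lceil\log_2(4d)\rceil$, \ $k:=4\lceil 2\log_2 n\rceil$, \ $c:=\med(x_1,\dots,x_n)$
\State $\theta:=$ sum of the $\lceil(1-\epsilon)n\rceil$ smallest values $\|x_i-c\|^2$
\State \textbf{if} $\theta=0$ \textbf{then return} $c$
\For{$\Gamma=2^{-q}\theta,\ 2^{1-q}\theta,\ \dots,\ \theta$}
  \State $a:=4q\Gamma/(\epsilon n)$, \ $I_0:=[n]$, \ $\rho_1,\dots,\rho_n:=0$
  \For{$t=0,\dots,q-1$}
    \State Draw $R_t\in\mathbb{R}^{k\times d}$ with i.i.d.\ rows $\mathcal{N}\bigl(0,(M_{I_t})^t\bigr)$\label{line:draw}
    \State $B_t:=R_t/\|R_t\|_F$, \ $c_t:=\med(B_tx_1,\dots,B_tx_n)$
    \State $\rho_i:=\rho_i+\|B_tx_i-c_t\|^2$ for every $i\in[n]$
    \State $I_{t+1}:=\{i:\rho_i\le a\}$
  \EndFor
  \State \textbf{if} $\sum_{i=1}^n\min(\rho_i,a)\le 8q\Gamma$ \textbf{then return} $\mu_{I_q}$\label{line:test}
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Computing the Projections}\label{sec:time}
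Line~\ref{line:draw} is a power iteration and forms no $d\times d$ matrix. Let $Z$ have rows $x_i-\mu_{I_t}$ for $i\in I_t$, so that $M_{I_t}=Z^\top Z$. Let $g$ be a standard Gaussian vector of the appropriate length. Then
\[
(Z^\top Z)^{t/2}g\quad(t\text{ even}),\qquad (Z^\top Z)^{(t-1)/2}Z^\top g\quad(t\text{ odd})
\]
has the required distribution and takes $t$ multiplications by $Z$ or $Z^\top$. Medians take linear time. A round therefore costs $O(ndkq)$, and the at most $q(q+1)$ rounds cost $O(nd\log n\,\log^3(2d))$ in total.

\section{Theoretical Proofs for \tally}\label{sec:proofs}

We first record three standard facts. We then analyze a pass deterministically, bound the loss due to the random projections, and combine the two.

\subsection{Preliminaries}
For a nonempty set $A$ and any vector $z$,
\begin{align}
\sum_{x\in A}(x-z)(x-z)^\top&=M_A+|A|(\mu_A-z)(\mu_A-z)^\top,\label{eq:center}\\
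\sum_{x,y\in A}(x-y)(x-y)^\top&=2|A|\,M_A.\label{eq:pairs}
\end{align}
By \eqref{eq:center}, $A'\subseteq A$ implies $M_{A'}\preceq M_A$. Call $H\subseteq[n]$ \emph{large} if $|H|\ge(1-\epsilon)n$, and put
\[
\lambda=\min_{H\text{ large}}\|M_H\| .
\]
Since $S\cap X$ is large, $\lambda\le\|M_S\|\le n\sigma^2$.

Part (a) of the next lemma is the usual certificate for filtering~\cite{DKK17,SCV}. Part (b) is the classical comparison of median and mean. Part (c) is~\cite[Lemma 7]{JLT}.

\begin{lemma}\label{lem:facts}\leavevmode
\begin{enumerate}
\item[(a)] If $\emptyset\ne J\subseteq A$, then $|J|\,\|\mu_J-\mu_A\|\le\sqrt{|A\setminus J|\,\|M_A\|}$.
\item[(b)] If $H$ is large, $B$ is any matrix with $d$ columns, and $z=\med(Bx_1,\dots,Bx_n)$, then
\[
\sum_{i\in H}\|Bx_i-z\|^2\le4\|B\|_F^2\,\|M_H\|.
\]
\item[(c)] If $0\preceq N\preceq M$ and $t\ge0$ is an integer, then $\tr(N^{t+1})\le\tr(M^tN)$.
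\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $|J|(\mu_J-\mu_A)=-\sum_{x\in A\setminus J}(x-\mu_A)$. Take the inner product with a unit vector and apply Cauchy--Schwarz.

(b) Both sides add over the rows of $B$, so suppose that $B$ is a single row. Let $\bar y$ be the mean over $H$ of the numbers $y_i=Bx_i$, and let
\[
V=\sum_{i\in H}(y_i-\bar y)^2\le\|B\|_F^2\,\|M_H\|.
\]
By symmetry, assume $z\ge\bar y$. At most $n/2$ indices have $y_i<z$, so at least $|H|-n/2\ge|H|/3$ indices in $H$ have $y_i\ge z$. Hence $|H|(z-\bar y)^2\le3V$, and \eqref{eq:center} gives $\sum_{i\in H}(y_i-z)^2\le4V$.

(c) Let $u$ be a unit eigenvector of $N$ with eigenvalue $\nu$. Jensen's inequality gives $u^\top M^tu\ge(u^\top Mu)^t\ge\nu^t$. Multiply by $\nu$ and sum over an orthonormal eigenbasis of $N$.
\end{proof}

\subsection{Analysis without Dimensionality Reduction}
This subsection uses nothing about the matrices $B_t$ except that $\|B_t\|_F\le1$.

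\begin{lemma}[Acceptance]\label{lem:accept}
If $\theta>0$, then \tally{} returns from a pass with $\Gamma\le2\lambda$.
\end{lemma}

\begin{proof}
Fix a large $H$ with $\|M_H\|=\lambda$. By Lemma~\ref{lem:facts}(b), each round adds at most $4\lambda$ to $\sum_{i\in H}\rho_i$. At most $\epsilon n$ indices lie outside $H$, so at the end of a pass
\[
\sum_{i=1}^n\min(\rho_i,a)\le4q\lambda+\epsilon na=4q\lambda+4q\Gamma .
\]
Thus every pass with $\Gamma\ge\lambda$ is accepted.

Lemma~\ref{lem:facts}(b) with $B$ the identity gives $\theta\le4d\lambda$, so the first guess is at most $\lambda$. Identity \eqref{eq:center}, applied to the $\lceil(1-\epsilon)n\rceil$ vectors nearest to $c$, gives $\theta\ge\lambda$, so the last guess is at least $\lambda$. Hence some guess lies in $[\lambda,2\lambda]$.
\end{proof}

Within a pass, write $M_t=M_{I_t}$ and $\Phi_t=\tr(M_t^{\,t})$. Define the \emph{distortion} $D_t$ as the least nonnegative number such that
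\begin{equation}\label{eq:distortion}
w^\top M_t^{\,t}\,w\le D_t^2\,\Phi_t\,\|B_tw\|^2\quad\text{for all } w=x_i-x_j .
\end{equation}
Without dimensionality reduction we could take $B_t=M_t^{\,t/2}/\sqrt{\Phi_t}$, which has $D_t\le1$. The next lemma would then give $\|M_q\|\le16\Gamma$.

\begin{lemma}[Telescoping]\label{lem:telescope}
An accepted pass with finite distortions has $|I_q|\ge(1-2\epsilon)n$ and
\[
\|M_q\|^q\le d\,(8\Gamma)^q\prod_{t<q}D_t^2 .
\]
\end{lemma}

\begin{proof}
Each deleted index contributes $a$ to the sum in Line~\ref{line:test}, and that sum is at most $8q\Gamma=2\epsilon na$. This proves the first claim.

Let $\Delta_t=\sum_{i\in I_{t+1}}\|B_tx_i-c_t\|^2$ be the total score, in round $t$, of the vectors that survive that round. The scores of $x_i$ in the rounds it survives add up to at most $\min(\rho_i,a)$. Therefore $\sum_{t<q}\Delta_t\le8q\Gamma$.

Since $I_{t+1}\subseteq I_t$, we have $M_{t+1}\preceq M_t$, and so
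\[
\Phi_{t+1}\le\tr(M_t^{\,t}M_{t+1})\le D_t^2\,\Phi_t\tr(B_tM_{t+1}B_t^\top)\le D_t^2\,\Phi_t\,\Delta_t .
\]
The first step is Lemma~\ref{lem:facts}(c). The second is \eqref{eq:distortion} summed over $i,j\in I_{t+1}$, using \eqref{eq:pairs}. The third is \eqref{eq:center} for the vectors $B_tx_i$. Now $\Phi_0=d$ and $\|M_q\|^q\le\Phi_q$, while AM--GM gives $\prod_{t<q}\Delta_t\le(8\Gamma)^q$.
\end{proof}

\subsection{Analysis with Dimensionality Reduction}
The following is a moment form of the Johnson--Lindenstrauss lemma~\cite{JL}.

\begin{lemma}[Distortion]\label{lem:distortion}
In every pass, $\IE\prod_{t<q}D_t\le2^q$.
\end{lemma}

\begin{proof}
It suffices to show that $\IE D_t\le2$ conditionally on the earlier rounds, which fix $M_t$. Only differences $w=x_i-x_j$ with $w^\top M_t^{\,t}w>0$ matter in \eqref{eq:distortion}. If there are none, then $D_t=0$. Otherwise, for each such $w$, the variable $\xi_w=\|R_tw\|^2/(w^\top M_t^{\,t}w)$ is chi-squared with $k$ degrees of freedom, and
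\[
D_t^2=\frac{\|R_t\|_F^2}{\Phi_t}\cdot\max_w\xi_w^{-1}.
\]
The first factor has mean $k$. For the second, put $m=k/4\ge2\log_2n$. Integrating the chi-squared density gives
\[
\IE\,\xi_w^{-m}=\frac1{(k-2)(k-4)\cdots(k-2m)}\le(2/k)^m .
\]
By Jensen's inequality,
\[
\IE\max_w\xi_w^{-1}\le\Bigl(\sum_w\IE\,\xi_w^{-m}\Bigr)^{1/m}\le n^{2/m}\cdot\frac2k\le\frac4k .
\]
Cauchy--Schwarz now yields $(\IE D_t)^2\le k\cdot4/k=4$.
\end{proof}

\subsection{Correctness of \tally}

\begin{theorem}\label{thm:main}
Let $0<\epsilon\le1/4$, and let $X$ and $S$ satisfy \eqref{eq:model}. Given only $X$ and $\epsilon$, \tally{} performs $O(nd\log n\,\log^3(2d))$ operations and returns a vector $\hat\mu$ with
\[
\IE\|\hat\mu-\mu_S\|\le\bigl(\IE\|\hat\mu-\mu_S\|^q\bigr)^{1/q}\le\frac{14\sqrt\epsilon}{1-3\epsilon}\sqrt{\|\Sigma_S\|}.
\]
In particular, its expected bias is at most \eqref{eq:beta} when $\epsilon\le1/12$.
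\end{theorem}

\begin{proof}
The running time was computed in Section~\ref{sec:time}. We claim that $\hat\mu=\mu_I$ for a set $I$ with
\begin{equation}\label{eq:claim}
|I|\ge(1-2\epsilon)n,\qquad \IE\|M_I\|^{q/2}\le(128\lambda)^{q/2}.
\end{equation}
If $\theta=0$, take $I=\{i:x_i=c\}$, which is large and has $M_I=0$. Otherwise take the set $I_q$ of the accepted pass. By Lemmas~\ref{lem:accept} and~\ref{lem:telescope}, $\|M_I\|^{q/2}$ is at most the sum of $\sqrt d\,(8\Gamma)^{q/2}\prod_tD_t$ over the executed passes with $\Gamma\le2\lambda$. Apply Lemma~\ref{lem:distortion} to each of them. Since the guesses double and $q\ge2$,
\[
\IE\|M_I\|^{q/2}\le\sqrt d\;2^q\sum_{\Gamma\le2\lambda}(8\Gamma)^{q/2}\le2\sqrt d\,(64\lambda)^{q/2}.
\]
As $2\sqrt d\le2^{q/2}$, this proves \eqref{eq:claim}.

Let $G\subseteq[n]$ index $S\cap X$, and let $J=I\cap G$. Then $|J|\ge(1-3\epsilon)n$, $|I\setminus J|\le\epsilon n$ and $|S\setminus J|\le3\epsilon n$. Lemma~\ref{lem:facts}(a), applied to $J\subseteq I$ and to $J\subseteq S$, gives
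\[
\|\mu_I-\mu_S\|\le\frac{\sqrt{\epsilon n\|M_I\|}+\sqrt{3\epsilon n\|M_S\|}}{(1-3\epsilon)n}.
\]
Take $L^q$ norms and use \eqref{eq:claim}, together with $\lambda\le\|M_S\|\le n\sigma^2$ and $\sqrt{128}+\sqrt3<14$.
\end{proof}

By Markov's inequality, the bias exceeds twice the stated bound with probability at most $2^{-q}$. The proof works for any integer $q\ge\log_2(4d)$, so raising $q$ gives any desired confidence.

\section{Related Works}

\paragraph{Byzantine Robust Aggregators.}
Coordinate-wise medians and trimmed means~\cite{Yin} are fast, but their bias grows with the dimension. Choudhary, Kolluri and Saxena~\cite{CKS} show that splitting the coordinates into blocks, to make a spectral filter affordable, brings this dependence back. The CAF aggregator of Allouah, Guerraoui and Stephan~\cite{AGS} needs no variance bound, because it stops according to the total weight removed. Our acceptance test rests on the same idea. CAF tolerates every $\epsilon<1/2$, but it treats one eigenvector at a time and may use $2\epsilon n$ iterations.

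\paragraph{Robust Mean Estimation.}
Polynomial-time estimators for high dimensions originate in~\cite{DKK16,LRV}. Cheng, Diakonikolas and Ge~\cite{CDG} and Depersin and Lecu\'e~\cite{DL} reached nearly linear time, in the first case for constant $\epsilon$, using solvers for packing and covering semidefinite programs. Hopkins, Li and Zhang~\cite{HLZ} and Oliveira, Rico and Thompson~\cite{ORT} analyze reweighting through regret minimization and mirror descent. A tally can be viewed as an additive counterpart of a multiplicative weight.

Scoring along many directions at once is due to~\cite{DHL}. We take the use of sketched matrix powers, and of Lemma~\ref{lem:facts}(c) to compare consecutive rounds, from~\cite{DKKLT,JLST,DKPP22}. Fast filters that delete vectors at random instead of reweighting them appear in~\cite{DKKLT,DKPP23}, and a geometric search for an unknown scale is standard. What we have not seen before is the growing exponent, and its combination with capped tallies through AM--GM.

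\section{Conclusions}
Bias $O(\sqrt\epsilon)\,\sigma$ can be achieved in quasi-linear time, with $\sigma$ unknown, by an argument that needs no weights, no inner filtering loop and no progress guarantee for individual rounds. This establishes the guarantee stated in~\cite{LKSC} for a corrected filter. We have not optimized the constants or measured how \tally{} performs in training.

\appendix

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

Let $S$ be any $36$ distinct points of the segment from $-e_1$ to $e_1$. The attacker may replace $\epsilon n=3$ of them.

Theorem 5.2 of~\cite{LKSC} requires $S$ to be $(5\epsilon,\delta)$-stable with $\delta=\sqrt{20}\,\sigma$. This means that, for every unit vector $v$ and every $S'\subseteq S$ with $|S'|\ge(1-5\epsilon)|S|$, the average of $\langle v,s-\mu_S\rangle$ over $S'$ is at most $\delta$ in absolute value, and the average of its square is within $\delta^2/(5\epsilon)$ of $\sigma^2$. For $\epsilon\le1/12$ the second average lies in $[0,\frac{12}7\sigma^2]$, which implies both conditions. So every set is stable in this sense.

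\begin{proof}[Proof of (a)]
Let $Y$ consist of $33$ points of $S$ and the point $Le_1$, where $L$ is large. Let $\nu>0$ be the variance of $Y$ along $e_1$. Form $X$ by adding the two points $\mu_Y\pm he_2$, with $h$ chosen so that $X$ has variance $\nu$ along $e_2$. Then
\[
\Sigma_X=\mathrm{diag}\bigl(\tfrac{34}{36}\nu,\ \nu,\ 0,\dots,0\bigr).
\]
The first iteration finds the eigenvalue $\nu$ and the eigenvector $e_2$. The two added points have deletion probability one, and all others have deletion probability zero. The second iteration sees $Y$, finds the eigenvalue $\nu$ again, and stops. The output $\mu_Y$ has norm at least $(L-33)/34$, which tends to infinity with $L$.
\end{proof}

\begin{proof}[Proof of (b)]
Replace two points of $S$ by $Le_1$ and $2Le_1$. All points now lie on one line. Almost surely, the Gaussian projection rescales this line by a nonzero factor and power iteration finds its direction exactly. The deletion probabilities are therefore those computed on the original line.

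As $L\to\infty$, the mean is $(L/12+O(1))e_1$. In the first iteration, the point $2Le_1$ is deleted. The deletion probability tends to $11/23$ for $Le_1$ and to $1/23$ for each clean point. Hence, with probability tending to a positive limit, this iteration keeps $Le_1$ and deletes exactly $15$ clean points. Then $20\le(1-5\epsilon)n$ points remain, so the next iteration stops. On this event the output has norm at least $(L-19)/20$, and so the expected bias tends to infinity with $L$.
\end{proof}

\end{document}
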